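# High-Confidence Learning of Unlearnable Rules by Two Online Logistic Students

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rule is unlearnable, the excess error of a single logistic student can decay as slowly as $n^{-1/2}$ in the number $n$ of examples. We show that an online ensemble of two students avoids this with high confidence. The examples are independent and identically distributed, the inputs have norm at most one, and the distribution is otherwise arbitrary. Given $L\ge1$ and $\delta$, the learner reads each example once, using $O(N)$ memory and $O(N)$ operations per example in dimension $N$. With probability $1-\delta$, at all times $n\ge 2$, its logarithmic generalization error exceeds that of the best student of length at most $L$ by $O\big([N+(L+\ln n)^2\ln(n/\delta)]/n\big)$. The learner combines students in either the time domain or the space domain, according to the data. We also show that confidence has a computational price. Assuming subexponential hardness of learning with errors with binary secrets, no polynomial-time learner can make the coefficient of $\ln(1/\delta)/n$ polylogarithmic for all $\delta$, in either linear or logistic regression, although this is statistically possible.

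**Keywords:** ensemble learning, online learning, unlearnable rule, generalization error, logistic regression

## 1. Introduction

A learner can treat its examples in two ways. A batch learner keeps them and may return to them. An online learner looks at each example once and retains only a few weight vectors [1]. When the rule is unlearnable, meaning that no student reproduces the teacher, an online student may never come to rest.

Miyoshi and Okada [2] proposed to exploit this motion by combining copies of one student taken at different times, which they call brothers. They contrasted this time-domain ensemble with the usual space-domain ensemble, whose members exist at the same time. For Gaussian inputs, they calculated its gain in a linear and a nonlinear model. Their motivating argument, that a moving student must profit from its own past, does not depend on those models. We ask how much it gives for an arbitrary teacher, and how reliably.

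Logistic regression is a natural test, because one student is provably insufficient there. Let $N$ be the dimension and let $L$ bound the length of the student. Hazan, Koren and Levy [3] showed that, already for $N=2$, any learner returning one such student has worst-case excess error of order at least $n^{-1/2}$ until $n$ is exponentially large in $L$. Accordingly, the $1/n$ rates known for one-pass gradient methods [4,5] depend on the curvature of the particular problem. Babichev and Bach [6] found that averaging predictions over time can either help or hurt in finite dimension.

Predictors outside the model can attain $1/n$ rates, up to logarithms, without an exponential factor. Known methods sample from a posterior [7,8], maintain an $N\times N$ matrix [9], or store the data and refit for each prediction [10]. The last method has excess error $O((N+L^2)/n)$. These methods control the expected error or the regret. An ensemble can have negative excess error, so a small expectation does not imply that a typical run is good [11,12].

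Van der Hoeven, Zhivotovskiy and Cesa-Bianchi [12] obtained excess error $O([N\ln(Ln)+\ln n\,\ln(1/\delta)]/n)$ with probability $1-\delta$. A similar bound holds for linear regression without assumptions on the inputs [13]. We know of no polynomial-time implementation of either bound.

In this paper we prove two results for independent, identically distributed examples with inputs of norm at most one. First, for given $L\ge 1$ and $\delta$, an online learner with $O(N)$ memory produces two logistic students whose averaged prediction has excess error
$$O\Big(\frac{N+(L+\ln n)^2\ln(n/\delta)}{n}\Big)$$
at all times $n\ge2$, with probability $1-\delta$. The dimension is multiplied neither by $L$ nor by $\ln(1/\delta)$. To our knowledge such a bound is new even for polynomial-time batch learners. It also holds for softmax students.

Second, under a subexponential hardness assumption on learning with errors, the bounds of [12,13] just quoted cannot be attained for all $\delta$ in polynomial time by any kind of predictor.

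Several ingredients are borrowed. The update is a variance-reduced gradient method [5,14]. Paying for statistical fluctuations with the gain from averaging two predictors follows [11,12,15]. The criterion for splitting a student is related to tests for hidden heterogeneity [16] and to neuron splitting [17]. We find the splitting direction by a noisy power method, in the spirit of [18], and check it with the decreasing thresholds of [19,20].

## 2. Model

Examples $z=(x,y)$ are drawn independently from an arbitrary distribution $P$, which plays the role of the teacher. The average over a new example is written $\langle\cdot\rangle$. A student is a vector $J\in\mathbb R^N$. We fix $L\ge1$ and compare every predictor with the best student $J^*$ in the ball $\|J\|\le L$. Its generalization error is denoted by $\epsilon^*$.

**Linear Case.** Here $\|x\|\le1$ and $|y|\le1$. A predictor $f$ has generalization error $\epsilon_g=\frac12\langle(y-f(x))^2\rangle$, and the student $J$ predicts $J\cdot x$. This case appears only in Theorem 2.

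**Nonlinear Case.** The label takes finitely many values, and the student predicts
$$p_J(y|x)=\frac{e^{J\cdot\phi(x,y)}}{\sum_{y'}e^{J\cdot\phi(x,y')}},\qquad \|\phi(x,y)-\phi(x,y')\|\le1 .$$
For $\|x\|\le1$, the choice $y=\pm1$, $\phi=yx/2$ gives the logistic student. Placing $x/\sqrt2$ in the block of coordinates belonging to the label $y$ gives the softmax student. We put
$$\ell(J)=-\ln p_J(y|x),\qquad \epsilon_g(J)=\langle\ell(J)\rangle,\qquad \Delta(J)=\epsilon_g(J)-\epsilon^*.$$
The gradient and Hessian of $\ell$ are $g_J$ and $h_J$. Two students are combined by averaging their probabilities:
$$\epsilon_g(J,J')=\Big\langle-\ln\frac{p_J(y|x)+p_{J'}(y|x)}2\Big\rangle .$$
Their diversity is
$$D(J,J')=\big\langle\psi(\ell(J)-\ell(J'))\big\rangle,\qquad \psi(t)=\ln\cosh(t/2).$$

The learning rule is given $L$ and $\delta\in(0,1)$. It starts from $J=0$ and proceeds in phases $j=0,1,\dots$, with parameters
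$$\theta=2^{-j}L,\qquad S=\Big\lceil\ln\frac{800NL^2}{\theta}\Big\rceil,\qquad k=S+\Big\lceil\ln\frac1\delta\Big\rceil,\qquad m=\Big\lceil\frac{C_0(N+L^2k)}{\theta}\Big\rceil. \tag{1}$$
Here $C_0$ is a sufficiently large absolute constant. Each phase has three steps, all of which use new examples.

1. **Space domain.** If $\theta<1$, run the search of §3.3 at $J$. If it returns a unit vector $u$, stop and keep the pair $(J+u,J-u)$.

2. **Update.** Let $\hat g$ be the mean of $g_J$ over $m$ examples. Put $w_1=J$ and $\eta=1/100$. On $m$ further examples $z_t$, perform
$$w_{t+1}=\operatorname{Proj}\big(w_t-\eta[\,g_{w_t}(z_t)-g_J(z_t)+\hat g\,]\big), \tag{2}$$
where Proj is the projection onto the ball of radius $L$. The new brother is $J'=\frac1m\sum_{t=2}^{m+1}w_t$.

3. **Time domain.** Let $\hat D$ be the mean of $\psi(\ell(J)-\ell(J'))$ over $m$ examples. If $\hat D\ge2\theta$, stop and keep the pair $(J,J')$. Otherwise replace $J$ by $J'$ and begin the next phase.

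Until it stops, the learner predicts with the pair $(J,J)$. Afterwards it predicts with the pair it has kept.

## 3. Theory

This section treats one phase in the nonlinear case. The student $J$ is fixed, with $\|J\|\le L$, and all probabilities are conditional on the earlier phases. The letter $C$ denotes absolute constants.

### 3.1 Generalization error

The definitions give the identity
$$\epsilon_g(J,J')-\epsilon^*=\tfrac12\big(\Delta(J)+\Delta(J')\big)-D(J,J'). \tag{3}$$

The gradient $g_J$ is the mean of $\phi(x,y')-\phi(x,y)$ under $y'\sim p_J(\cdot|x)$, and $h_J$ is the corresponding covariance. Hence $\|g_J\|\le1$ and $0\preceq h_J\preceq I$.

For $f(s)=\ell(J+su)$, the derivatives $f''$ and $f'''$ are the second and third central moments of $u\cdot\phi$. Thus $|f'''|\le\|u\|f''$, as in [21], and
$$e^{-|s|}f''(0)\le f''(s)\le e^{|s|}f''(0)\qquad(\|u\|\le1). \tag{4}$$

Write $g_*=g_{J^*}$ and $r(w)=\ell(w)-\ell(J^*)-g_*\cdot(w-J^*)$. Since $\ell$ is convex with a 1-Lipschitz gradient, $r(w)\ge\frac12\|g_w-g_*\|^2$. Optimality of $J^*$ gives $\langle g_*\rangle\cdot(w-J^*)\ge0$ on the ball. Therefore
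$$\langle r(w)\rangle\le\Delta(w),\qquad \langle\|g_w-g_*\|^2\rangle\le2\Delta(w)\qquad(\|w\|\le L). \tag{5}$$

At the current student we define
$$\Sigma=\langle g_Jg_J^\top\rangle,\qquad H=\langle h_J\rangle,\qquad A=H+\theta I,$$
and
$$\nu=\max_{u\ne0}\frac{u^\top\Sigma u}{u^\top Au},\qquad \rho(u)=\frac{u^\top(\Sigma+\theta I)u}{u^\top Au}.$$
These ratios compare gradient noise with curvature. A large ratio makes splitting profitable, while a small one limits the noise in the direction of $J^*$.

**Lemma 1.** *Suppose $\Delta(J)\le\theta$.*

*(i) If $\|u\|=1$ and $\rho(u)\ge4$, then $\epsilon_g(J+u,J-u)\le\epsilon^*$.*

*(ii) $(J^*-J)^\top\Sigma(J^*-J)\le92\,\nu L^2\theta$.*

*Proof.* (i) By (4) and $\int_0^1(1-s)e^s\,ds<1$,
$$\ell(J\pm u)\le\ell(J)\pm g_J\cdot u+u^\top h_Ju .$$
The averaged probability is thus at least $p_Je^{-u^\top h_Ju}\cosh(g_J\cdot u)$. Since $\ln\cosh t\ge t^2/3$ for $|t|\le1$,
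$$\epsilon_g(J+u,J-u)\le\epsilon_g(J)+u^\top Hu-\tfrac13u^\top\Sigma u .$$
The hypothesis says $u^\top\Sigma u\ge4u^\top Hu+3\theta$. The right side is therefore at most $\epsilon_g(J)-\theta\le\epsilon^*$.

(ii) Put $u=(J^*-J)/(2L)$ and $F(s)=\Delta(J+su)$. For $0\le s\le1$, the point $J+su$ lies between $J$ and $J^*$, so $0\le F(s)\le\theta$. By (4),
$$2\theta\ge F(0)+F(1)-2F(\tfrac12)\ge\frac{u^\top Hu}{4e}.$$
Hence $u^\top Au\le23\theta$, and the claim follows from the definition of $\nu$. ∎

### 3.2 Sample averages

We use two standard inequalities for the mean $\bar X$ of $t$ independent copies of $X$.

If $0\le X\le b$ and $0<\gamma\le1$, Bernstein's inequality gives
$$\Pr\big\{|\bar X-\langle X\rangle|>\gamma(\langle X\rangle+\theta)\big\}\le2e^{-t\gamma^2\theta/(3b)}. \tag{6}$$

Now let $X$ be a vector with $\|X\|\le b$ and $\langle\|X\|^2\rangle\le V$, and suppose $\langle(u\cdot X)^2\rangle\le\sigma^2$ for all unit vectors $u$. Talagrand's inequality in Bousquet's form [22] gives, for any $k>0$, with probability at least $1-e^{-k}$,
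$$\|\bar X-\langle X\rangle\|\le C\Big(\sqrt{V/t}+\sqrt{\sigma^2k/t}+bk/t\Big). \tag{7}$$

### 3.3 Search in the space domain

Let $\theta<1$. We must find a direction with large $\rho$ without storing $\Sigma$ or $H$.

Put $\eta'=1/(2048S)$ and $T=\lceil2/(\eta'\theta)\rceil$. For the $t$-th of $T$ new examples, let $A_t=h_J+\theta I$ and $\Sigma_t=g_Jg_J^\top$. Define a random linear map $M$ by
$$a_0=0,\qquad a_{t+1}=a_t-\eta'(A_ta_t-\Sigma_tv),\qquad Mv=\frac1T\sum_{t=0}^{T-1}a_t .$$
Let $v_0\sim\mathcal N(0,I)$ and $v_i=M_iv_{i-1}$, where the $M_i$ are independent copies of $M$.

A *candidate* is produced by drawing $i$ uniformly from $\{0,\dots,S-1\}$, computing $v_i$ and normalizing it. If $v_i=0$, we take any unit vector. This uses at most $CS^2/\theta$ examples.

**Lemma 2.** *If $\nu\ge1024$, a candidate satisfies $\rho(u)\ge32$ with probability at least $1/20$.*

*Proof.* We first compute the mean of $M$. We have $\bar a_t:=\mathbb Ea_t=(I-(I-\eta'A)^t)A^{-1}\Sigma v$. Thus $\bar M:=\mathbb EM=\tilde A^{-1}\Sigma$, where
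$$\tilde A^{-1}=A^{-1}\Big(I-\frac1T\sum_{t<T}(I-\eta'A)^t\Big).$$
Since $\theta I\preceq A\preceq2I$ and $T\eta'\theta\ge2$, we have $A\preceq\tilde A\preceq2A$. Write $|v|^2=v^\top\tilde Av$. In this inner product $\bar M$ is self-adjoint and nonnegative, with top eigenvalue $\mu\in[\nu/2,\nu]$.

Next we bound the variance. The deviation $d_t=a_t-\bar a_t$ obeys
$$d_{t+1}=d_t-\eta'(A_td_t-b_t),\qquad b_t=(\Sigma_t-\Sigma)v-(A_t-A)\bar a_t .$$
The vector $b_t$ is centered and independent of $d_t$. Also $\bar a_t^\top A\bar a_t\le v^\top\Sigma A^{-1}\Sigma v\le\nu^2|v|^2$, so
$$\mathbb E\|b_t\|^2\le2v^\top\Sigma v+2\bar a_t^\top H\bar a_t\le4\nu^2|v|^2 .$$
Using $A_t^2\preceq2A_t$ and $\eta'\le1/4$, we obtain
$$\mathbb E\|d_{t+1}\|^2\le\mathbb E\|d_t\|^2-\eta'\,\mathbb E\,d_t^\top Ad_t+8\eta'^2\nu^2|v|^2 .$$
Summing over $t$ and applying Jensen's inequality gives
$$\mathbb E|Mv-\bar Mv|^2\le16\eta'\nu^2|v|^2\le\frac{\mu^2|v|^2}{32S}. \tag{8}$$

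We now show that $v_S$ is often long. Let $f$ be a top eigenvector of $\bar M$ with $\|f\|=1$, and let $\Pi=M_S\cdots M_1$. Then $\mathbb E\Pi f=\mu^Sf$, and (8) gives $\mathbb E|\Pi f|^2\le e^{1/32}\mu^{2S}|f|^2$. By Chebyshev's inequality, $|\Pi f|\ge\mu^S|f|/2$ with probability at least $3/4$.

Write $v_0=Zf+v_\perp$, where $Z$ is standard normal and independent of $v_\perp$. For at least one of the two signs of $Z$, we have $|\Pi v_0|\ge|Z|\,|\Pi f|$. Since $\Pr\{|Z|\ge1/2\}>0.6$ and $|f|^2\ge\theta$,
$$\Pr\{|v_S|^2\ge\theta\mu^{2S}/16\}\ge1/5. \tag{9}$$

Finally, call $v$ *poor* if $v^\top\Sigma v<\mu|v|^2/16$. Then $|\bar Mv|^2\le\mu\,v^\top\Sigma v\le\mu^2|v|^2/16$, and (8) gives $\mathbb E|Mv|^2\le\mu^2|v|^2/8$. Let $U$ be the number of poor vectors among $v_0,\dots,v_{S-1}$. Successive conditioning gives
$$\mathbb E\big[8^U|v_S|^2\big]\le e^{1/32}\mu^{2S}\operatorname{tr}\tilde A\le5N\mu^{2S}.$$
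By Markov's inequality and (1), the event in (9) occurs together with $U\ge S/2$ with probability at most $80N\,8^{-S/2}/\theta\le1/10$.

With probability at least $1/10$, therefore, all these vectors are nonzero and at least half are not poor. Each such vector has $\rho\ge\mu/16\ge32$. The random index selects one with probability at least $1/2$. ∎

Testing each of $O(k)$ candidates at full confidence would take about $k^2/\theta$ examples. To avoid the square, we test in stages.

Put $\Lambda=\lceil\log_2k\rceil$. At stage $i=1,\dots,\Lambda$, estimate $u^\top\Sigma u$ and $u^\top Hu$ from $\lceil200\cdot2^i\Lambda^2/\theta\rceil$ new examples. Substitute the estimates into $\rho(u)$ to obtain $\hat\rho_i$. The candidate passes the stage if
$$\ln\hat\rho_i\ge\ln4+\frac{2(\Lambda-i)+1}{\Lambda}.$$
A candidate that passes every stage is returned. A candidate that fails at stage $i$ is rejected at a *charge* of $2^i$, and another is drawn. The search gives up once the total charge reaches $200k$.

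There are at most $100k$ trials. The search thus uses at most $Ck(S^2+\Lambda^2)/\theta$ examples.

**Lemma 3.** *With probability at least $1-2e^{-k}$, either the search returns $u$ with $\rho(u)\ge4$, or it gives up and $\nu<1024$.*

*Proof.* Fix a candidate and imagine that the examples for all stages have been drawn. Call stage $i$ *accurate* if $|\ln\hat\rho_i-\ln\rho(u)|\le1/\Lambda$. By (6) with $\gamma=1/(4\Lambda)$, it is inaccurate with probability at most $4e^{-4\cdot2^i}\le e^{-3\cdot2^i}$.

If $\rho(u)<4$, acceptance requires the last stage to be inaccurate. The probability of ever returning such a candidate is at most $100ke^{-3k}\le e^{-k}$, since $k\ge7$.

Now suppose $\nu\ge1024$. A candidate with $\rho\ge32>4e^2$ passes every accurate stage. By Lemma 2, each trial ends in acceptance with probability at least $1/25$.

For any candidate, passing stage $i-1$ and failing stage $i$ requires one of these stages to be inaccurate. The charge $c$ of a trial therefore satisfies
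$$\mathbb E[e^c;\text{rejection}]\le e^2+\sum_{i\ge2}2e^{2^i-3\cdot2^{i-1}}\le8 .$$
Since $e^{c/200}\le1+e^c/200$, it follows that
$$\mathbb E[e^{c/200};\text{rejection}]\le\frac{24}{25}+\frac8{200}=1 .$$
Thus $\exp(\text{total charge}/200)$, set to zero upon acceptance, is a nonnegative supermartingale starting at one. The search gives up with probability at most $e^{-k}$. ∎

### 3.4 Update in the time domain

When $\nu$ is bounded, the update either reduces the error or produces a brother that differs substantially from $J$.

**Lemma 4.** *If $\Delta(J)\le\theta$ and $\nu\le1024$, then with probability at least $1-5e^{-k}$,*
$$\Delta(J')\le\frac\theta4+\frac{D(J,J')}{20}.$$

*Proof.* In this proof $C$ does not depend on $C_0$. Let $\xi=\hat g-\langle g_J\rangle$. Given $\hat g$, the update (2) is a stochastic gradient method for $F(w)=\epsilon_g(w)+\xi\cdot w$. Its noise $\zeta_t$ is the centered version of $g_{w_t}-g_J$. Writing $\mathbb E_t$ for the expectation given the past, we have from (5)
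$$\|\zeta_t\|\le4,\qquad \mathbb E_t\|\zeta_t\|^2\le4(\Delta(w_t)+\theta).$$

Convexity and smoothness give
$$F(w_{t+1})-F(J^*)\le\nabla F(w_t)\cdot(w_{t+1}-J^*)+\tfrac12\|w_{t+1}-w_t\|^2 .$$
The projection in (2) gives
$$2\eta(\nabla F(w_t)+\zeta_t)\cdot(w_{t+1}-J^*)\le\|w_t-J^*\|^2-\|w_{t+1}-J^*\|^2-\|w_{t+1}-w_t\|^2 .$$
We combine these with $-\zeta_t\cdot(w_{t+1}-w_t)\le\eta\|\zeta_t\|^2+\|w_{t+1}-w_t\|^2/(4\eta)$ and obtain
$$F(w_{t+1})-F(J^*)\le\frac{\|w_t-J^*\|^2-\|w_{t+1}-J^*\|^2}{2\eta}+Y_t, \tag{10}$$
where $Y_t=\eta\|\zeta_t\|^2-\zeta_t\cdot(w_t-J^*)$.

Here $|Y_t|\le3L\|\zeta_t\|$. With $s=\eta/(9L^2)$ we have $|sY_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ then gives
$$\mathbb E_te^{sY_t}\le\exp\big(8s\eta(\Delta(w_t)+\theta)\big).$$
Except with probability $e^{-k}$, therefore,
$$\sum_{t=1}^mY_t\le8\eta\sum_{t=1}^m(\Delta(w_t)+\theta)+\frac{9L^2k}\eta .$$
Sum (10), and use $\Delta(w_1)\le\theta$ and the convexity of $\Delta$. For large $C_0$,
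$$(1-8\eta)\Delta(J')\le\xi\cdot(J^*-J')+16\eta\theta+\frac{11L^2k}{\eta m}\le\xi\cdot(J^*-J')+17\eta\theta. \tag{11}$$

It remains to control $\xi$. Let $\xi_*$ be the mean of $g_*-\langle g_*\rangle$ over the examples that define $\hat g$. With $u=J-J'$,
$$\xi\cdot(J^*-J')=\xi\cdot(J^*-J)+(\xi-\xi_*)\cdot u+\xi_*\cdot u. \tag{12}$$
Apply (7) to the scalar $g_J\cdot(J^*-J)$, using Lemma 1(ii), and to the vector $g_J-g_*$, using (5). Except with probability $2e^{-k}$, the first two terms of (12) sum to at most
$$C\big(L\sqrt{\theta k/m}+Lk/m\big)\le C\theta/\sqrt{C_0}. \tag{13}$$

In the third term $u$ depends on $\xi_*$, so we need a bound for all $\|u\|\le2L$. Put
$$\lambda=\theta/L^2,\qquad \Gamma=\langle g_*g_*^\top\rangle+\lambda I,\qquad v=\Gamma^{-1}\xi_* .$$
Then $m\lambda\ge C_0k$, $\|v\|\le2/\lambda$, and
$$\xi_*\cdot u=\langle(g_*\cdot v)(g_*\cdot u)\rangle+\lambda\,v\cdot u. \tag{14}$$
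Apply (7) to $\Gamma^{-1/2}g_*$, with $b=\lambda^{-1/2}$, $V=N$ and $\sigma^2=1$. Except with probability $e^{-k}$,
$$v^\top\Gamma v\le C(N+k)/m\le C\theta/C_0. \tag{15}$$

For a fixed example $z$, the number $g_*(z)\cdot v$ is the centered mean of the $m$ variables $g_*(z)^\top\Gamma^{-1}g_*(z_i)$. Their absolute values and second moments are at most $1/\lambda$. By (7) with $4k$ in place of $k$,
$$|g_*(z)\cdot v|\le C/\sqrt{C_0}\le\eta/2$$
except with probability $e^{-4k}$.

By Fubini's theorem and Markov's inequality, except with probability $e^{-k}$, the set of $z$ with $|g_*(z)\cdot v|>\eta/2$ has $P$-measure at most $e^{-3k}$. By (1) and $\theta\le L$, its contribution to (14) is at most
$$4Le^{-3k}/\lambda\le4\theta/800^3 .$$

For $|a|\le1$, the convex conjugate of $\ln\cosh$ is $\frac{1+a}2\ln(1+a)+\frac{1-a}2\ln(1-a)\le a^2$. Hence $at\le\ln\cosh t+a^2$ for all $t$. For the remaining examples, this gives
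$$(g_*\cdot v)(g_*\cdot u)\le\eta\,\psi(g_*\cdot u)+4(g_*\cdot v)^2/\eta .$$
We also have $\lambda\,v\cdot u\le4\lambda\|v\|^2/\eta+\eta\theta/4$. Substituting these bounds and (13)–(15) into (12), we find for large $C_0$
$$\xi\cdot(J^*-J')\le\eta\langle\psi(g_*\cdot u)\rangle+\eta\theta. \tag{16}$$

Finally, $g_*\cdot u=\ell(J)-\ell(J')-r(J)+r(J')$, and $\psi$ is $\frac12$-Lipschitz. By (5),
$$\langle\psi(g_*\cdot u)\rangle\le D(J,J')+\tfrac12(\theta+\Delta(J')).$$
Equations (11) and (16) now yield
$$(1-8.5\eta)\Delta(J')\le\eta D(J,J')+18.5\eta\theta .$$
Setting $\eta=1/100$ proves the lemma. ∎

## 4. Results and Discussion

We first combine the phases into a learning curve. Memory is counted in real numbers and time in exact arithmetic operations.

**Theorem 1.** *Consider the nonlinear case with any distribution $P$, any $L\ge1$ and any $\delta\in(0,1)$. Let $(J_n,J_n')$ be the pair held by the learner of §2 after $n$ examples. With probability at least $1-\delta$, simultaneously for all $n\ge2$,*
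$$\epsilon_g(J_n,J_n')-\epsilon^*\le C\,\frac{N+(L+\ln n)^2\ln(n/\delta)}{n}, \tag{17}$$
*where $C$ is an absolute constant. Both students have length at most $L+1$. The learner reads each example once and stores a constant number of vectors and scalars. For logistic and softmax students it uses $O(N)$ operations per example.*

*Proof.* We show by induction that every phase begins with $\Delta(J)\le\theta$. This holds in phase $0$, because $\epsilon_g$ is 1-Lipschitz.

Suppose it holds in a given phase. If Step 1 returns a direction, Lemmas 3 and 1(i) show that the kept pair has error at most $\epsilon^*$. Otherwise $\nu\le1024$. This follows from Lemma 3 when $\theta<1$, and from $\Sigma\preceq I$ when $\theta\ge1$. Lemma 4 therefore applies.

Write $D=D(J,J')$. The quantity averaged in Step 3 lies in $[0,L]$. By (6), $|\hat D-D|\le(D+\theta)/2$ except with probability $e^{-k}$. There are two cases.

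- If $\hat D\ge2\theta$, then $D\ge\theta$. By (3), the kept pair has excess error at most $5\theta/8+D/40-D<0$.
- If $\hat D<2\theta$, then $D<5\theta$. Hence $\Delta(J')\le\theta/2$, and the induction continues.

The exceptional probability in phase $j$ is at most $8e^{-k}\le2^{-j}\delta/100$. The sum over all phases is below $\delta$. Outside these events, the excess error is at most zero after stopping, and at most the current $\theta\le L$ before stopping.

It remains to relate $\theta$ to $n$. If $N\ge nL$ or $L\ge n$, then (17) follows from $\theta\le L$. Assume otherwise, so that $NL\le n^3$. A phase uses at most
$$C\,[N+(L^2+S^2+\Lambda^2)k]/\theta$$
examples, where $S^2+\Lambda^2$ is absent in phase $0$. The numerator does not decrease from phase to phase, while $\theta$ halves. For the phase in progress at time $n$, summing this geometric series gives
$$\theta\le C\,[N+(L^2+S^2+\Lambda^2)k]/n ,$$
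with the same omission in phase $0$.

In phase $0$ we have $S\le C\ln n$. In a later phase, completion of the preceding one implies $L^2/\theta\le n$ and $k\le n+1$, so $S,\Lambda\le C\ln n$. In both cases $k\le C\ln(n/\delta)$, which proves (17).

Each example requires a constant number of vector operations, losses, gradients and Hessian-vector products. For logistic and softmax students each of these costs $O(N)$. ∎

The excess error is thus $O(N/n)$ whenever $(L+\ln n)^2\ln(n/\delta)\le N$. By the lower bound of [3], one student from the ball cannot satisfy (17).

Equation (12) shows why the proof uses both kinds of ensemble. Sampling noise along $J-J'$ has actually moved the student, and the diversity of the two brothers pays for it. This is the mechanism proposed in [2]. Noise along $J^*-J$ may instead hold the student at a wrong position without producing any motion. The space-domain search handles this term: it either finds a profitable split or certifies that the noise in that direction is small.

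We next ask whether the coefficient of $\ln(1/\delta)$ in (17) could be polylogarithmic, as it is in [12,13] when computation is unrestricted. We use the following subexponential form of the learning-with-errors assumption with binary secrets [23,24].

**Assumption LWE.** There are an efficiently computable even modulus $q=q(d)$ with $d\le q\le\mathrm{poly}(d)$, and a noise distribution on the integers in $[-q/6,q/6]$, with the following property. Draw $s$ uniformly from $\{0,1\}^d$. Consider independent pairs $(a,b)$, where $a$ is uniform on $\mathbb Z_q^d$ and $b=s\cdot a+\chi \bmod q$ with independent noise $\chi$. For every $\beta<1$, no randomized algorithm running in time $\exp(d^\beta)$ distinguishes these pairs from uniform pairs with advantage $1/20$ for all large $d$.

Call a learner *polynomial-time* if training and prediction take time polynomial in $N$, $L$, $n$, $\ln(1/\delta)$ and the bit length of the data. It may store all examples and return any kind of predictor.

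**Theorem 2.** *Under Assumption LWE, fix an integer $\kappa\ge1$ and $c\in(0,1)$. In the linear case, and also for logistic students, no polynomial-time learner guarantees*
$$\epsilon_g-\epsilon^*\le\frac{\kappa(NL)^\kappa}{\sqrt n}+\kappa\exp\!\big((\ln NLn)^{1-c}\big)\frac{\ln(1/\delta)}n \tag{18}$$
*with probability $1-\delta$ for all $P$, $N$, $L\ge1$, $n\ge2N$ and $\delta\ge e^{-n}$.*

The proof shows that a learner with very high confidence must tolerate outliers. A related passage from high confidence to robustness appears in [25]. The polynomial embedding follows the approach used for agnostic halfspaces in [26,27].

*Proof.* Suppose such a learner exists. Given a pair $(a,b)$, draw a uniform label $y=\pm1$, and add $q/2$ to $b$ if $y=-1$. Divide the resulting vector by $q$ and reduce it modulo one to obtain $X\in[-\frac12,\frac12)^{d+1}$. Put
$$\tau=\lceil d^{1-c/4}\rceil,\qquad N=(d+2)^{20\tau},\qquad L=7000N,\qquad x=\frac{(1,X)^{\otimes20\tau}}{\sqrt N}.$$
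Then $\|x\|\le1$. If the pairs are uniform, $y$ is independent of $x$.

Now fix a secret $s$, and let $P$ be the resulting law of $(x,y)$. The number $t=X_{d+1}-\sum_{i\le d}s_iX_i$ satisfies
$$y\cos2\pi t=\cos(2\pi\chi/q)\ge\tfrac12 .$$
Call an example an *outlier* if $|t|>\tau$. Each $X_i$ with $i\le d$ has mean $-1/(2q)$, and $q\ge d$. For large $d$, Hoeffding's inequality bounds the probability of an outlier by
$$2e^{-2(\tau-1)^2/d}\le\omega:=\exp(-d^{1-c/2}).$$

Let $Q$ be the Taylor polynomial of $\cos2\pi t$ containing the terms of degree below $20\tau$. For $|t|\le\tau$ its error is at most $(2\pi e/20)^{20\tau}<1/4$. Thus $yQ(t)\in[\frac14,\frac54]$ except on outliers.

For $i\le20\tau$, the power $t^i$ is a linear function of $(1,X)^{\otimes20\tau}$ with coefficient norm at most $(d+1)^{i/2}\le\sqrt N$. Hence $Q(t)=W\cdot x$ for some $W$ with $\|W\|\le e^{2\pi}N$.

Away from outliers, the linear student $W$ has error at most $9/32$. The logistic student $12W$ has error at most $\ln(1+e^{-3})<1/20$ there. Both lie in the ball, and both have error at most $L^2$ on every example.

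Let $P'$ be obtained from $P$ by multiplying the weight of the outliers by $L^{-3}$ and normalizing. For large $d$, outliers have $P'$-probability at most $L^{-3}$. Under $P'$, therefore, $\epsilon^*\le9/32+1/L$ in the linear case and $\epsilon^*\le1/20+1/L$ in the logistic case.

Take $n=N^{4\kappa+2}$, and choose a power of two $\delta$ with
$$5\le\ln(1/\delta)-300\,\omega n\ln L\le7 .$$
As $d\to\infty$, we have $\ln(1/\delta)=o(n)$ and $\ln(NLn)=O(d^{1-c/4}\ln d)$. The exponential factor in (18) is at most $\exp(d^{1-c})$, and it is also $N^{o(1)}$. Consequently the right side of (18) tends to zero.

Let $\mathcal F$ be the event that the returned predictor violates (18) for $P'$. It has probability at most $\delta$ when the learner is trained on $P'$. We train it on $P$ instead.

The ratio $dP/dP'$ is at most $L^3$ on outliers and at most one elsewhere. By Markov's inequality, a sample from $P$ contains more than $100\omega n$ outliers with probability at most $0.01$. Hence
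$$\Pr\nolimits_P(\mathcal F)\le0.01+L^{300\omega n}\delta\le0.02 .$$

Outside $\mathcal F$, and for large $d$, the predictor can guess a new label.

- **Linear Case.** Clip the predictor $f$ to $[-1,1]$. Its error under $P'$ is at most $5/16$, so the mean of $yf(x)$ is at least $3/16$. A random sign with mean $f(x)$ equals $y$ with probability at least $19/32$.
- **Nonlinear Case.** The error under $P'$ is at most $1/10$. By Jensen's inequality, a label drawn from the predicted distribution is correct with probability at least $e^{-1/10}>19/32$.

The total variation distance between $P$ and $P'$ is at most $\omega$. On a new example from $P$, the guess is therefore correct with probability at least $0.98(19/32-\omega)>0.57$. For uniform pairs this probability is exactly $1/2$.

Checking the guess distinguishes the two sources with advantage above $1/20$. The procedure does not use $s$, and it runs in time $N^{O(1)}\le\exp(d^{1-c/8})$ for large $d$. This contradicts Assumption LWE. ∎

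The bounds of [12,13] quoted in §1 imply (18) for suitable $\kappa$. Under Assumption LWE, they are statistically attainable but computationally out of reach, even though both training losses are convex. The reduction uses a very small $\delta$, with $\ln(1/\delta)=n^{1-o(1)}$. It makes no claim about a fixed confidence level.

The two theorems leave a gap. In the instances of Theorem 2, the best efficient coefficient of $\ln(1/\delta)/n$ exceeds $\exp((\ln L)^{1-c})$ for every $c>0$, while for logistic students Theorem 1 gives $O(L^2)$. We have not determined its exact order. Nor have we proved that every learner satisfying (17) needs a space-domain step.

## 5. Conclusion

We have studied ensembles of two logistic or softmax students for arbitrary teachers, with independent examples and bounded inputs. In each phase, with high probability, the learner either halves its bound on the excess error or finds a pair that is at least as good as every student of length $L$ or less. The pair consists of two brothers or of the two halves of a split student.

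For given $L$ and $\delta$, this yields the learning curve (17) at all times, with the memory and per-example cost of ordinary online learning. Under Assumption LWE, no polynomial-time learner can make the coefficient of $\ln(1/\delta)/n$ polylogarithmic for all $\delta$, in either the linear or the logistic model.
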